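\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\cM}{\mathcal M}

\title{A Short and Tight Analysis of Explainable $k$-medians Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A natural way to make a $k$-medians clustering explainable is to separate its centers by random axis-parallel cuts. The main theorem of Esfandiari, Mirrokni, and Narayanan~\cite{emn} says that this multiplies the expected cost of each point in $\BR^d$ by at most $O(\log k\log\log k)$, and also by at most $O(d\log^2 d)$. We give a short, elementary proof of both bounds, based on inserting one extra cut into the random sequence.

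First, the insertion argument and a union bound give the factor $3+\log k$. Next, the same argument with a union bound over a grid gives the factor $O(d)$, which matches the known lower bound and appears to be new. Finally, one more paragraph recovers the sharp factor $1+H_{k-1}$ of Gupta, Pittu, Svensson, and Yuan~\cite{gpsy}.
\end{abstract}

\section{Introduction}

A clustering is easier to interpret when the cluster of a point can be found by asking about one feature at a time. Dasgupta et al.~\cite{dfmr} therefore call a clustering \emph{explainable} if it is given by a decision tree with $k$ leaves whose internal nodes each compare one coordinate with a threshold. The worst-case factor by which this requirement raises the cost is the \emph{price of explainability}.

For $k$-medians, the standard algorithm takes $k$ reference centers and separates them by uniformly random cuts. Esfandiari et al.~\cite[Theorem~1]{emn} proved two guarantees for it, one in terms of $k$ and one in terms of the dimension $d$. The first was later improved to $O(\log k)$ by Gupta et al.~\cite{gpsy} and by Makarychev and Shan~\cite{ms23}. We know of no later proof or improvement of the second.

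In this work, we derive stronger forms of both guarantees from a single short lemma; see Table~\ref{table:main}. Together with the $\Omega(\min(d,\log k))$ lower bound of~\cite{emn}, they show that the price of explainability for $k$-medians is $\Theta(\min(d,\log k))$.

\begin{table}[htp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Parameter} & \textbf{Theorem 1 of \cite{emn}} & \textbf{Later Work} & \textbf{This Work} \\
\hline\hline
$k$ & $O(\log k\log\log k)$ & $2\log k+2$ \cite{ms23} & \\
 & & $(1+o(1))\log k$ \cite[\S2]{gpsy} & $3+\log k$ (Theorem~\ref{thm:main}) \\
 & & $1+H_{k-1}$ \cite[\S5]{gpsy} & $1+H_{k-1}$ (Proposition~\ref{prop:sharp}) \\
\hline
$d$ & $O(d\log^2 d)$ & & $40d$ (Theorem~\ref{thm:main}) \\
\hline
\end{tabular}
\caption{Approximation factors proved for the random cut algorithm, relative to the cost of the reference centers.}
\label{table:main}
\end{table}

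\subsection{Other Related Work}

The first upper bounds for explainable $k$-medians were $O(k)$~\cite{dfmr} and $O(d\log k)$~\cite{lm}. Independently of~\cite{emn}, random cuts were proposed by Makarychev and Shan~\cite{ms21}, who obtained $O(\log k\log\log k)$, and by Gamlath et al.~\cite{gjps}, who obtained $O(\log^2 k)$ and conjectured the factor $1+H_{k-1}$. More recently, Makarychev, Papanikolaou, and Shan~\cite{mps} studied general $\ell_p$ norms. The paper~\cite{emn} also treats $k$-means and running times, which we do not revisit.

\subsection{Preliminaries and Notation}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, $\log$ is the natural logarithm, and $H_m=1+\frac12+\dots+\frac1m$. We write $\cM=\{\mu_1,\dots,\mu_k\}\subset\BR^d$ for the set of reference centers, with duplicates discarded. Following~\cite{emn}, we call a hyperplane $\{y: y_r=z\}$ a \emph{line}. Its sides are $\{y_r<z\}$ and $\{y_r\ge z\}$, and it \emph{separates} two points if they lie on different sides.

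\subsection{Our Techniques}

The proof in~\cite{emn} sorts the centers into distance scales, bounds the probabilities of several orders in which they can be cut away from a point $x$, and telescopes the result. The simplest analysis known to us, and the closest to ours, is that of Gupta et al.~\cite[\S2]{gpsy}, which concerns only the dependence on $k$. We take two observations from it. The center that wins $x$ still wins if other centers are deleted. Also, the line that cuts $x$ from its nearest center has no influence on the contest among the centers on $x$'s side of that line. Gupta et al.\ combine these facts with a cut decomposition, exponential clocks, a worst-case rearrangement of each center's winning event, an entropy bound, and a cutoff between near and far centers. For the factor $1+H_{k-1}$ they give a separate and harder proof using pseudo-derivatives.

Our bound in terms of $k$ needs none of these further steps. We measure both distance and time from the \emph{nearest center} rather than from $x$. A center at distance $\delta$ is separated from the nearest one after a geometric number $N$ of lines, with mean $1/\delta$. A line that hands $x$ to this center can be inserted into the sequence in at most $N$ places, and it adds at most $\delta$ to the cost. The approximation factor is therefore governed by $\delta N$, which has the same exponential tail bound for every center. A union bound finishes the proof. The insertion step is a discrete analogue of the Mecke formula for Poisson processes~\cite[Chapter~4]{lp}, but it uses only that the lines are i.i.d.

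For the bound in terms of $d$, we round the centers at each distance scale to fewer than $8^d$ grid points. The union bound then costs $O(d)$, plus a term for the choice of scale. This term is logarithmic in the approximation factor itself, so induction absorbs it. A recurrence of this self-bounding kind also appears in~\cite{mps}.

\section{Algorithm for Explainable $k$-medians Clustering}

We first recall the algorithm and state the theorem, and then prove it. The last subsection sharpens a constant and is not needed for the theorem.

\subsection{Random cut algorithm}

Suppose that $\cM\subset[-B,B]^d$, and start with a tree whose only leaf is all of $\BR^d$. Sample independent lines $\ell_1,\ell_2,\dots$, each of the form $\{y_r=z\}$ with $r$ uniform in $\{1,\dots,d\}$ and $z$ uniform in $[-B,B]$. At step $t$, split along $\ell_t$ every leaf that contains two centers separated by $\ell_t$. With probability $1$, each leaf eventually contains exactly one center, to which all points of that leaf are assigned. This is the algorithm of~\cite[Theorem~1]{emn}, and the following statement implies both parts of that theorem.

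\begin{theorem}\label{thm:main}
Let $x\in\BR^d$, let $\mu_c$ be a center nearest to $x$, and let $\mu_s$ be the center to which the algorithm assigns $x$. Then
\[
\BE\|x-\mu_s\|\le(3+\log k)\cdot\|x-\mu_c\|
\qquad\text{and}\qquad
\BE\|x-\mu_s\|\le 40d\cdot\|x-\mu_c\|.
\]
\end{theorem}

Summing over the data points shows that the algorithm turns any $O(1)$-approximate set of centers into an explainable clustering of expected cost $O(\min(d,\log k))$ times the unconstrained optimum.

\subsection{Proof of Theorem \ref{thm:main}}

Only lines that meet the bounding box of $\cM$ are ever used, and they are uniform among such lines. Hence the distribution of the tree is the same for every cube containing $\cM$. We may therefore translate so that $\mu_c=0$, choose $B$ so that $Q=[-B,B]^d$ contains $x$ and $\cM$, and rescale so that $2Bd=1$. A random line now separates $y,y'\in Q$ with probability exactly $\|y-y'\|$.

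Give each center a binary \emph{code}, whose $t$th bit is $1$ if and only if $\ell_t$ separates it from $x$. The codes are distinct with probability $1$. If the centers in the leaf of $x$ agree in bit $t$, then step $t$ leaves them together. Otherwise, $x$ stays with those whose bit is $0$. So \emph{$\mu_s$ is the center with the lexicographically smallest code}. For nonempty $A\subseteq\cM$, let $w(A)$ be the center with the smallest code in $A$. By the same reasoning, the algorithm run on $A$ alone assigns $x$ to $w(A)$.

For nonzero $y\in Q$, let $N(y)$ be the index of the first line that separates $y$ from $0$, and put
\[
Z(y)=\|y\|\cdot N(y).
\]
Both bounds come from the next lemma, in which an empty maximum is read as $0$.

\begin{lemma}\label{lem:insert}
For every $F\subseteq\cM\setminus\{0\}$,
\[
\BE\big[\|\mu_s\|\cdot 1_{\mu_s\in F}\big]\le\|x\|\cdot\max_{\emptyset\ne A\subseteq F}\BE\, Z(w(A)).
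\]
\end{lemma}

\begin{proof}
Draw one more independent random line $\ell$, and let
\[
A_\ell=\{\mu\in F:\ \ell\text{ separates both $x$ and $\mu$ from }0\}.
\]
Fix $\mu\in F$ and $t\ge1$. Suppose that for the sequence $\ell_1,\dots,\ell_{t-1},\ell,\ell_t,\ell_{t+1},\dots$ we have $\mu_s=\mu$ and $N(\mu)=t$. Then the codes of $\mu$ and $0$ first differ at the line $\ell$, and the code of $\mu$ is the smaller, so $\mu\in A_\ell$. Now delete $\ell$ from the sequence. This preserves the order of the codes in $A_\ell$, since all of $A_\ell$ lies on one side of $\ell$. It also preserves the first $t-1$ lines. So for the original sequence we have $w(A_\ell)=\mu$ and $N(\mu)\ge t$. The two sequences have the same distribution, and hence
\[
\BP\big(\mu_s=\mu,\ N(\mu)=t\big)\le\BP\big(A_\ell\neq\emptyset,\ w(A_\ell)=\mu,\ N(\mu)\ge t\big).
\]
Multiply by $\|\mu\|$ and sum over $t\ge1$ and $\mu\in F$. Since $\sum_{t\ge1} 1_{N(\mu)\ge t}=N(\mu)$, we get
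\[
\BE\big[\|\mu_s\|\cdot1_{\mu_s\in F}\big]\le\BE\big[Z(w(A_\ell))\cdot1_{A_\ell\ne\emptyset}\big].
\]
The set $A_\ell$ is independent of $\ell_1,\ell_2,\dots$, and it is nonempty only if $\ell$ separates $x$ from $0$, which has probability $\|x\|$. Conditioning on $A_\ell$ completes the proof.
\end{proof}

To bound the right-hand side, we use a standard weighted union bound.

\begin{proposition}\label{prop:union}
Let $Y\subset Q\setminus\{0\}$ be a finite or countable set with positive weights $q(y)$ of sum at most $1$. If $y^*$ is a random point of $Y$, which may depend on the lines, then
\[
\BE\, Z(y^*)\le2+\BE\log\big(1/q(y^*)\big).
\]
\end{proposition}

\begin{proof}
For fixed $y$ and $u\ge0$, we have $\BP(Z(y)>u)=(1-\|y\|)^{\lfloor u/\|y\|\rfloor}\le e^{1-u}$, as $\|y\|\le 1$. So $Z(y^*)-\log(1/q(y^*))$ exceeds $u$ with probability at most $\sum_{y\in Y}q(y)e^{1-u}\le e^{1-u}$. Its positive part therefore has mean at most $\int_0^\infty\min(1,e^{1-u})\,du=2$.
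\end{proof}

\paragraph{The bound in terms of $k$.}
Take $F=Y=\cM\setminus\{0\}$, with all weights equal to $1/k$. Proposition~\ref{prop:union} gives $\BE\,Z(w(A))\le2+\log k$ for every nonempty $A\subseteq F$. By Lemma~\ref{lem:insert},
\[
\BE\|x-\mu_s\|\le\|x\|+\BE\|\mu_s\|\le(3+\log k)\|x\|.
\]

\paragraph{The bound in terms of $d$.}
We use induction on $k$, the case $k=1$ being trivial. Take $F=\{\mu\in\cM:\|\mu\|>\|x\|\}$. It suffices to show that $\BE\,Z(w(A))\le36d$ for every nonempty $A\subseteq F$, because Lemma~\ref{lem:insert} then gives
\[
\BE\|x-\mu_s\|\le2\|x\|+\BE\big[\|\mu_s\|\cdot1_{\mu_s\in F}\big]\le(2+36d)\|x\|\le40d\|x\|.
\]
Fix $A$, and write $w=w(A)$ and $D=\min_{\mu\in A}\|\mu\|>\|x\|$. Let $J\ge0$ be the random integer with $2^JD\le\|w\|<2^{J+1}D$. The set $A$ has fewer than $k$ centers, and one of them is within $2D$ of $x$. By induction, $\BE\|w\|\le \|x\|+40d\cdot2D\le 81dD$, so $\BE\,2^J\le81d$.

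For $j\ge0$, let $Y_j$ consist of the points of $Q$ of the form $\frac{2^jD}{2d}\,v$ with $v\in\BZ^d$ and $\|v\|=d$. These points have norm $2^{j-1}D$. Counting signs and absolute values gives $|Y_j|\le 2^d\binom{2d-1}{d}\le8^d/2$. So if each point of $Y_j$ gets weight $8^{-d}2^{-j}$, the total weight of $Y=\bigcup_jY_j$ is at most $1$.

The vector $\frac{2d}{2^JD}\,w$ has norm at least $2d$. Round its coordinates toward zero, which loses at most $d$ in norm, and then move coordinates toward zero in unit steps until the norm is exactly $d$. Scaling back, we obtain a point $y^*\in Y_J$ that lies between $0$ and $w$ in every coordinate. Any line that separates $y^*$ from $0$ also separates $w$ from $0$, so $N(w)\le N(y^*)$. Moreover, $\|w\|\le4\|y^*\|$. By Proposition~\ref{prop:union} and the concavity of the logarithm,
\[
\BE\,Z(w)\le4\,\BE\,Z(y^*)\le4\big(2+d\log8+\BE\log2^J\big)\le4\big(2+d\log8+\log(81d)\big)\le36d,
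\]
where the last step uses $\log 8\le 2.1$ and $\log(81d)\le4.4d$. Both parts of Theorem~\ref{thm:main} are now proved. \qed

\subsection{Sharp constant}

Lemma~\ref{lem:insert} also yields the exact worst-case factor of the algorithm, first proved in~\cite[\S5]{gpsy}. We only need to replace the union bound by Harris's inequality~\cite{harris,epw}: if the indicators of events $E_1,\dots,E_m$ are nonincreasing functions of finitely many independent real random variables, then $\BP(\bigcap_i E_i)\ge\prod_i\BP(E_i)$. Here we do use exponential clocks, as in~\cite{gpsy,ms23}.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, $\BE\|x-\mu_s\|\le(1+H_{k-1})\cdot\|x-\mu_c\|$.
\end{proposition}

\begin{proof}
Assume $k\ge2$, normalize as before, and let $F=\cM\setminus\{0\}$. By Lemma~\ref{lem:insert}, it suffices to show that $\BE\max_{\mu\in F}Z(\mu)\le H_{k-1}$. Let the lines arrive at the times $\tau_1<\tau_2<\cdots$ of an independent rate-one Poisson process, and put $Z'(\mu)=\|\mu\|\,\tau_{N(\mu)}$. Given the lines, $Z'(\mu)$ has mean $Z(\mu)$, so $\BE\max_\mu Z(\mu)\le\BE\max_\mu Z'(\mu)$.

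Define the \emph{type} of a line to be the set $S\subseteq F$ of centers that it separates from $0$. By Poisson splitting, the first arrival times $X_S$ of the types of positive probability are independent exponential variables, with those probabilities as rates. Thus $Z'(\mu)=\|\mu\|\min_{S\ni\mu}X_S$ is exponential with mean $1$, and is nondecreasing in each $X_S$. Harris's inequality gives $\BP(\max_\mu Z'(\mu)\le u)\ge(1-e^{-u})^{k-1}$, and so
\[
\BE\max_{\mu\in F}Z'(\mu)\le\int_0^\infty\big(1-(1-e^{-u})^{k-1}\big)\,du=\int_0^1\frac{1-v^{k-1}}{1-v}\,dv=H_{k-1}.\qedhere
\]
\end{proof}

\end{document}
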